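# A Short Proof of the Generalization Bound for Orthogonal Complement Matrix Completion via a Single Frobenius Net

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal complement matrix completion (OCMC) estimates a partly observed matrix when only part of its row and column spaces is known. Its main guarantee, due to Chang, Zhang and Zhang (2025), is a generalization bound under arbitrary sampling. The existing proof separates frequently and rarely observed entries and relies on spectral norm estimates for random matrices. In this paper, we give a proof that needs neither. By the Cauchy–Schwarz inequality, the generalization gap on $T$ samples is Lipschitz in the Frobenius norm, with expected constant of order $T^{-1/2}$, so a single net of the nuclear norm ball suffices. The only probabilistic results quoted are Hoeffding's lemma and McDiarmid's inequality. The proof gives explicit constants and removes a logarithm. It also makes an approximation step of the original argument rigorous, and a counterexample shows that the parameter condition this requires is necessary up to an absolute constant.

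## 1. Introduction

In applications of matrix completion such as recommendation, some entries are observed far more often than others, so guarantees should hold for every sampling distribution. Shamir & Shalev-Shwartz (2011; 2014) obtained such a guarantee for the nuclear norm ball with a bounded Lipschitz loss. Chiang et al. (2015) and Ledent et al. (2021) treated models with side information.

Chang et al. (2025) introduced the OCMC model for side information that is incomplete. Their main result, Theorem 3.3 of that paper, bounds the generalization gap by the smaller of two terms. One reflects the side information, and the other is the bound of Shamir & Shalev-Shwartz.

However, both terms are derived from substantial results. The first uses the nuclear norm case of a theorem of Kakade et al. (2008). The second splits the entries by how often they are observed and rests on the random matrix theorem of Latała (2005). In addition, one step replaces a constraint by a nearby one on the evidence of a simulation. Appendix A describes earlier work and the origin of the ideas used here.

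**Main contributions.**

- We prove the second term, which is the harder one, from the Cauchy–Schwarz inequality and one net. This part uses no symmetrization, contraction, splitting of entries or spectral norms.
- We obtain the first term, without its logarithm, from the textbook calculation for Euclidean linear predictors.
- We recover the published inequality with $C=1/4$ for every positive constraint level $\mathcal P$ and an explicit interval of relaxation factors $\mu$. The inequality is false in general for $\mathcal P=0$ and for large $\mu$. Our own bound covers those cases too.

**Notations:** We write $\|\cdot\|_*$ and $\|\cdot\|_F$ for the nuclear and Frobenius norms, so that $\|X\|_F\le\|X\|_*$. The Euclidean norm of a vector is $\|\cdot\|_2$, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. The target matrix is $R\in\mathbb R^{m\times n}$, and $N=\max\{m,n\}$. Logarithms are natural.

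## 2. Matrix Completion Model

### 2.1. The OCMC Feasible Set

Let $P_A$ and $P_B$ be the orthogonal projections onto the known column and row subspaces. Either may be zero. Given $\mathcal X>0$ and $\mathcal P\ge0$, OCMC minimizes the empirical loss over

$$\mathfrak X_0=\{X:\ \|X\|_*\le\mathcal X,\ \ \|(I-P_A)X(I-P_B)\|_*\le\mathcal P\}.$$

### 2.2. From the Projection to Its Relaxation

For $\mu>0$, Chang et al. (2025) define the invertible map

$$\mathrm P^\mu(X)=\big((1+\mu)I-P_A\big)\,X\,\big((1+\mu)I-P_B\big).$$

Let $q_i$ and $s_j$ be the columns of the symmetric matrices $Q=((1+\mu)I-P_A)^{-1}$ and $S=((1+\mu)I-P_B)^{-1}$. Put $\mathcal Q=\max_i\|q_i\|_2$ and $\mathcal S=\max_j\|s_j\|_2$. Since $X=Q\,\mathrm P^\mu(X)\,S$,

$$X_{ij}=\langle \mathrm P^\mu(X),\,q_is_j^\top\rangle. \tag{1}$$

The original proof passes from $\mathfrak X_0$ to the relaxed set

$$\mathfrak X_\mu=\{X:\ \|X\|_*\le\mathcal X,\ \ \|\mathrm P^\mu(X)\|_*\le\mathcal P\}.$$

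To treat both at once, we let $\mathfrak X$ denote either set and define $\mathcal P_\mu=\sup_{X\in\mathfrak X}\|\mathrm P^\mu(X)\|_F$. We have

$$\mathrm P^\mu(X)=(I-P_A)X(I-P_B)+\mu(I-P_A)X+\mu X(I-P_B)+\mu^2X,$$

and projections do not increase the Frobenius norm. Hence

$$\mathcal P_\mu\le\mathcal P+\mu(2+\mu)\mathcal X\quad\text{for }\mathfrak X_0,\qquad\qquad \mathcal P_\mu\le\mathcal P\quad\text{for }\mathfrak X_\mu. \tag{2}$$

## 3. Recovery Analysis

In this section, we state the published bound and derive it from one estimate on the expected generalization gap.

### 3.1. PAC Model

The sample $\Omega$ consists of $T=|\Omega|$ positions $(i_\alpha,j_\alpha)$, drawn independently from an arbitrary distribution $p$ and counted with multiplicity. Each function $\ell_{ij}(x)=\ell(x,R_{ij})$ is $L_\ell$-Lipschitz with values in $[0,\mathcal B]$, where $L_\ell,\mathcal B>0$.

It is enough to assume this on the closed interval $\{X_{ij}:X\in\mathfrak X\}$, as one would for the squared loss. Clipping the argument to that interval extends $\ell_{ij}$ to $\mathbb R$ with the same constants.

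The empirical error, generalization error and gap are

$$\hat{\mathcal L}(X)=\frac1T\sum_{\alpha=1}^T\ell_{i_\alpha j_\alpha}(X_{i_\alpha j_\alpha}),\qquad \mathcal L(X)=\sum_{i,j}p_{ij}\,\ell_{ij}(X_{ij}),\qquad G(X)=\mathcal L(X)-\hat{\mathcal L}(X).$$

The theorem of Chang et al. (2025) is stated for some $\mu>0$ and an unspecified constant $C$. It asserts that, with probability at least $1-\delta$, every $X\in\mathfrak X_0$ satisfies

$$G(X)\le\mathcal B\sqrt{\frac{\log(1/\delta)}{2T}}+2\min\left\{2L_\ell\mathcal{QSP}\sqrt{\frac{\log 2N}{T}},\ \sqrt{\frac{9CL_\ell\mathcal{XB}(\sqrt m+\sqrt n)}{T}}\right\}. \tag{3}$$

We quote two classical scalar inequalities.

**Lemma 3.1.**

*(a) (Hoeffding, 1963) If $Z$ has mean zero and lies in an interval of length $c$, then $\mathbb Ee^{\lambda Z}\le e^{\lambda^2c^2/8}$ for all real $\lambda$.*

*(b) (McDiarmid, 1989) Let $F$ be a function of $T$ independent variables that changes by at most $c$ when one variable is changed. Then $F\le\mathbb EF+c\sqrt{T\log(1/\delta)/2}$ with probability at least $1-\delta$.*

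### 3.2. Main Results

The following lemma contains all of the work.

**Lemma 3.2.** *For every $\mu>0$,*

$$\mathbb E\sup_{X\in\mathfrak X}G(X)\le\frac{W}{\sqrt T},\qquad\text{where}\quad W=\min\left\{2L_\ell\mathcal{QS}\mathcal P_\mu,\ \ 3\sqrt{L_\ell\mathcal{XB}\sqrt{m+n}}\right\}.$$

Appendix B proves it in full. The generalization bound follows at once.

**Theorem 3.3.** *Let $\mathcal P\ge0$, $\mu>0$ and $0<\delta<1$. With probability at least $1-\delta$, every $X\in\mathfrak X$ satisfies*

$$\mathcal L(X)\le\hat{\mathcal L}(X)+\mathcal B\sqrt{\frac{\log(1/\delta)}{2T}}+\frac W{\sqrt T}. \tag{4}$$

*In particular, the published bound (3) holds with $C=1/4$ in both of the following cases:*

1. *on the relaxed set $\mathfrak X_\mu$, for every $\mu>0$;*
2. *on the OCMC set $\mathfrak X_0$, for every $\mu>0$ such that*

$$\mu(1+\mu)\mathcal X\le\tfrac13\,\mathcal P\sqrt{\log 2N}. \tag{5}$$

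*Whenever $\mathcal P>0$, condition (5) holds for all sufficiently small $\mu$.*

*Proof.* Changing one position changes $\sup_{\mathfrak X}G$ by at most $\mathcal B/T$. Lemmas 3.1(b) and 3.2 therefore give (4).

Since $\sqrt{m+n}\le\sqrt m+\sqrt n$, inequality (4) implies (3) with $C=1/4$ as soon as $\mathcal P_\mu\le2\mathcal P\sqrt{\log2N}$. Because $\log 2>9/16$, we have $\mathcal P\le\frac43\mathcal P\sqrt{\log 2N}$. By (2), this settles case 1. In case 2, condition (5) bounds the extra term in (2) by $\frac23\mathcal P\sqrt{\log2N}$. ∎

Making each of the last two terms of (4) at most $\epsilon/2$ gives the sample complexity.

**Corollary 3.4.** *If $T\ge\epsilon^{-2}\max\{2\mathcal B^2\log(1/\delta),\,4W^2\}$, then with probability at least $1-\delta$, every $X\in\mathfrak X$ satisfies $\mathcal L(X)\le\hat{\mathcal L}(X)+\epsilon$. In particular, every feasible matrix with zero empirical error is an $\epsilon$-error recovery of $R$.*

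### 3.3. Discussion

Case 2 of Theorem 3.3 is the published statement for every $\mathcal P>0$, with the admissible $\mu$ made explicit. Case 1 concerns the set that the original proof works with after its approximation step. No proof can dispense with condition (5), as the next result shows.

**Proposition 3.5.** *Let $\mathcal X>0$, $\mathcal P\ge0$ and $0<\delta<1$, and let $N\ge16\log(1/\delta)$ be even. There is an $N\times N$ instance with $R\in\mathfrak X_0$ in which (3) fails on $\mathfrak X_0$ with probability one, for every $C$ and every $\mu>0$ such that*

$$\mu(1+\mu)\mathcal X>23\,\mathcal P\sqrt{\log2N}.$$

*In particular, when $\mathcal P=0$ it fails for every $\mu>0$.*

The instance is given in Appendix C. It plays no part in the proof of Theorem 3.3.

## 4. Conclusion

We gave an elementary proof of the OCMC generalization bound. It rests on the fact that an empirical distribution is within expected Euclidean distance $T^{-1/2}$ of the true one, however many entries the matrix has. Discretizing in the Frobenius norm then costs little enough for one net to give the full rate. Since this argument uses only the constraint $\|X\|_*\le\mathcal X$, it also reproves the distribution-free bound for ordinary nuclear norm completion.

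## References

Bartlett, P. L. and Mendelson, S. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 3, 2002.

Chang, G., Zhang, W., and Zhang, L. Matrix completion with incomplete side information via orthogonal complement projection. *ICML*, 2025.

Chiang, K.-Y., Hsieh, C.-J., and Dhillon, I. S. Matrix completion with noisy side information. *NeurIPS*, 2015.

Hinrichs, A., Prochno, J., and Vybíral, J. Entropy numbers of embeddings of Schatten classes. arXiv:1612.08105, 2016.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.

Kakade, S. M., Sridharan, K., and Tewari, A. On the complexity of linear prediction: Risk bounds, margin bounds, and regularization. *NeurIPS*, 2008.

Latała, R. Some estimates of norms of random matrices. *Proc. AMS*, 133, 2005.

Ledent, A. and Alves, R. Generalization analysis of deep non-linear matrix completion. *ICML*, 2024.

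Ledent, A., Alves, R., Lei, Y., and Kloft, M. Fine-grained generalization analysis of inductive matrix completion. *NeurIPS*, 2021.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

McDiarmid, C. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

Meir, R. and Zhang, T. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 4, 2003.

Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

Shamir, O. and Shalev-Shwartz, S. Collaborative filtering with the trace norm: Learning, bounding, and transducing. *COLT*, 2011.

Shamir, O. and Shalev-Shwartz, S. Matrix completion with the trace norm: Learning, bounding, and transducing. *JMLR*, 15:3401–3423, 2014.

## A. Related Work

**Distribution-Free Matrix Completion:** The rate in the second term of (3) is due to Shamir & Shalev-Shwartz (2011; 2014). After symmetrization, they split the entries at a threshold. Frequent entries are controlled by the boundedness of the loss. Rare entries are controlled by contraction, the duality between the nuclear and spectral norms, and Latała's theorem. Chiang et al. (2015) and Chang et al. (2025) follow this route, and the form of (3) as a minimum of two terms goes back to the former. One could replace Latała's theorem there by a net estimate for the spectral norm, but the other steps would remain. Our proof applies a net directly to the gap.

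Ledent et al. (2021) obtain distribution-free bounds for inductive completion, and Ledent & Alves (2024) do so for Schatten quasi-norm balls, in both cases up to logarithmic factors. The latter work is the closest to ours in spirit, since it balances parameter counting for a low-rank part against a norm bound for the remainder. What we add is the use of inequality (6) below to dispose of the remainder. We have not seen the bound derived in this way.

**Classical Ingredients:** The individual tools are known. The mean squared error of an empirical distribution is folklore. The net in Step 2 combines the usual volume argument with Maurey's sampling method (Pisier, 1981), and sharp covering estimates for Schatten balls appear in Hinrichs et al. (2016). The proof of the first term is the standard one for linear predictors (Bartlett & Mendelson, 2002). It uses the contraction principle (Ledoux & Talagrand, 1991; Meir & Zhang, 2003), whose usual proof we include. The relaxation $\mathrm P^\mu$ and identity (1) are from Chang et al. (2025).

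## B. Proof of Lemma 3.2

We bound the expectation by each term of $W/\sqrt T$, starting with the second.

### B.1. The Nuclear Norm Term

**Step 1: Reduction to a net.** Let $\hat p_{ij}$ be the fraction of the sample at position $(i,j)$, and let $\Delta=p-\hat p$. Then $G(X)=\sum_{i,j}\Delta_{ij}\,\ell_{ij}(X_{ij})$. The Cauchy–Schwarz inequality and the binomial variance formula give

$$|G(X)-G(Y)|\le L_\ell\|\Delta\|_F\|X-Y\|_F,\qquad\quad \mathbb E\|\Delta\|_F^2=\sum_{i,j}\frac{p_{ij}(1-p_{ij})}{T}\le\frac1T. \tag{6}$$

Let $\mathcal N$ be a fixed finite set of matrices such that every $X\in\mathfrak X$ is within Frobenius distance $\varepsilon$ of $\mathcal N$. For fixed $Y$, the gap $G(Y)$ is a sum of $T$ independent centered variables, each in an interval of length $\mathcal B/T$. By Jensen's inequality and Lemma 3.1(a), for every $\lambda>0$,

$$\mathbb E\max_{Y\in\mathcal N}G(Y)\le\frac1\lambda\log\sum_{Y\in\mathcal N}\mathbb Ee^{\lambda G(Y)}\le\frac{\log|\mathcal N|}\lambda+\frac{\lambda\mathcal B^2}{8T}.$$

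Taking the infimum over $\lambda$ and using (6), we obtain

$$\sqrt T\;\mathbb E\sup_{X\in\mathfrak X}G(X)\le\mathcal B\sqrt{\tfrac12\log|\mathcal N|}+L_\ell\,\varepsilon. \tag{7}$$

**Step 2: The net.** We show that for every integer $k\ge1$ one can take

$$|\mathcal N|\le5^{k(m+n)},\qquad\varepsilon=\frac{4\mathcal X}{3\sqrt k}. \tag{8}$$

Let $\mathcal U$ be a maximal set of unit vectors in $\mathbb R^m$ at mutual distance greater than $1/2$. The balls of radius $1/4$ around them are disjoint and lie in a ball of radius $5/4$, so $|\mathcal U|\le5^m$. By maximality, each unit vector $x$ has some $u\in\mathcal U$ with $\|x-u\|_2\le1/2$, that is, $\langle x,u\rangle\ge7/8$. Thus every half-space containing $\frac87\mathcal U$ contains the unit ball, and so does the convex hull of $\frac87\mathcal U$. Choose $\mathcal V\subset\mathbb R^n$ in the same way.

Let $\|X\|_*\le\mathcal X$. By the singular value decomposition, $X$ is a convex combination of matrices $\mathcal Xxy^\top$ with $\|x\|_2,\|y\|_2\le1$. It is therefore the mean of a random matrix $D$ with values in

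$$\mathcal D=\left\{\tfrac{64}{49}\,\mathcal X\,uv^\top:\ u\in\mathcal U,\ v\in\mathcal V\right\}.$$

Since $64/49<4/3$, the average $\bar D$ of $k$ independent copies of $D$ satisfies

$$\mathbb E\|\bar D-X\|_F^2\le\frac{\mathbb E\|D\|_F^2}k\le\varepsilon^2.$$

So some average of $k$ elements of $\mathcal D$ is within $\varepsilon$ of $X$. Taking $\mathcal N$ to be the set of all such averages proves (8).

**Step 3: The choice of $k$.** Put

$$K=\sqrt{L_\ell\mathcal{XB}\sqrt{m+n}},\qquad t=\frac{L_\ell\mathcal X}{\mathcal B\sqrt{m+n}},\qquad\text{so that}\quad \mathcal B\sqrt{t(m+n)}=\frac{L_\ell\mathcal X}{\sqrt t}=K.$$

If $t\le1$, use $\mathcal N=\{0\}$ and $\varepsilon=\mathcal X$. The right side of (7) is then $L_\ell\mathcal X\le K$.

If $t>1$, use (8) with $k=\lceil t\rceil\in[t,2t]$. The right side of (7) is then at most $\big(\sqrt{\log5}+\tfrac43\big)K<3K$. This proves the second bound.

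### B.2. The Side Information Term

Write $g_\alpha(X)=\ell_{i_\alpha j_\alpha}(X_{i_\alpha j_\alpha})$. Let $g'_\alpha$ be defined likewise from an independent sample, and let $\sigma_\alpha$ be independent uniform signs. All suprema are over $\mathfrak X$. By Jensen's inequality and the symmetry of $g'_\alpha-g_\alpha$,

$$T\,\mathbb E\sup_XG(X)\le\mathbb E\sup_X\sum_\alpha\sigma_\alpha\big(g'_\alpha(X)-g_\alpha(X)\big)\le2\,\mathbb E\sup_X\sum_\alpha\sigma_\alpha g_\alpha(X). \tag{9}$$

Fix the sample. For any bounded function $h$ on $\mathfrak X$,

$$\begin{aligned}
\mathbb E_{\sigma_\alpha}\sup_X\big[h(X)+\sigma_\alpha g_\alpha(X)\big]
&=\tfrac12\sup_{X,Y}\big[h(X)+h(Y)+g_\alpha(X)-g_\alpha(Y)\big]\\
&\le\tfrac12\sup_{X,Y}\big[h(X)+h(Y)+L_\ell|X_{i_\alpha j_\alpha}-Y_{i_\alpha j_\alpha}|\big]\\
&=\mathbb E_{\sigma_\alpha}\sup_X\big[h(X)+\sigma_\alpha L_\ell X_{i_\alpha j_\alpha}\big].
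\end{aligned}$$

In the last step, the absolute value can be dropped because $X$ and $Y$ play symmetric roles. Applying this for each $\alpha$ in turn replaces $g_\alpha(X)$ by $L_\ell X_{i_\alpha j_\alpha}$ in (9). By (1) and the Cauchy–Schwarz inequality,

$$T\,\mathbb E\sup_XG(X)\le2L_\ell\mathcal P_\mu\;\mathbb E\Big\|\sum_\alpha\sigma_\alpha q_{i_\alpha}s_{j_\alpha}^\top\Big\|_F\le2L_\ell\mathcal P_\mu\mathcal{QS}\sqrt T.$$

The final inequality holds because the squared norm, averaged over the signs, equals $\sum_\alpha\|q_{i_\alpha}\|_2^2\|s_{j_\alpha}\|_2^2\le T\mathcal Q^2\mathcal S^2$. This proves the first bound and completes the proof of Lemma 3.2. ∎

## C. Discussion about the Relaxation Factor

*Proof of Proposition 3.5.* Let $m=n=N$, $T=N/2$ and $\tau=\mathcal X/\sqrt N$. Let $R$ have all entries of its first row equal to $\tau$ and all other entries zero. Take $P_A=e_1e_1^\top$ and $P_B=0$, and let $p$ be uniform on the first row. Use the loss $\ell(x,y)=\min\{|x-y|,\tau\}$. Then

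$$L_\ell=1,\qquad\mathcal B=\tau,\qquad\mathcal Q=\frac1\mu,\qquad\mathcal S=\frac1{1+\mu}.$$

Given any sample, let $X$ agree with $R$ at the observed positions and vanish elsewhere. Both $R$ and $X$ have nuclear norm at most $\tau\sqrt N=\mathcal X$ and are annihilated by $I-P_A$, so both belong to $\mathfrak X_0$.

We have $\hat{\mathcal L}(X)=0$. At least half of the first row is unobserved, so $\mathcal L(X)\ge\tau/2$. The first term on the right of (3) equals $\tau\sqrt{\log(1/\delta)/N}\le\tau/4$. Thus (3) would force

$$\frac{\mathcal X}{4\sqrt N}\le\frac{4\mathcal P}{\mu(1+\mu)}\sqrt{\frac{2\log2N}N}.$$

This says $\mu(1+\mu)\mathcal X\le16\sqrt2\,\mathcal P\sqrt{\log2N}$, which contradicts the hypothesis because $16\sqrt2<23$. ∎
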